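\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newcommand\ci{\perp\!\!\!\perp}
\newcommand{\Pa}{\textnormal{Pa}}
\newcommand{\Anc}{\textnormal{Anc}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bX}{\bm{X}}
\newcommand{\GG}{\mathbb{G}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Global Markov Property\\ for a Mixture of DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of directed acyclic graphs (DAGs) describes a causal process whose structure varies with an unobserved time variable. Its global Markov property states that m-d-separation implies conditional independence (CI). We give a short proof of this property directly from the factorization of the density. We consider the \textit{round trips}, or the open walks that begin and end in one of the two separated sets. For one of the two sets, every DAG in the mixture has the same round trips, and the variables on them contribute a factor that does not depend on time. Pulling this factor out of the mixture proves the theorem. The argument uses neither moral graphs nor the Markov property of a single DAG.
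\end{abstract}

\noindent\textbf{Keywords:} Causality, Global Markov Property, Mixture of DAGs, d-Separation

\section{The Problem}

A single DAG cannot describe a process in which $X_1$ drives $X_2$ at some times and $X_2$ drives $X_1$ at others. We can instead assign a DAG $\GG^t$ to each value $t$ of a time variable $T$. If $T$ goes unrecorded, then the variables $\bX$ follow a \textit{mixture of DAGs}:
\begin{equation}\label{eq_mix}
f(\bX)=\int f(\bX\mid t)f(t)\,dt,
\qquad
f(\bX\mid t)=\prod_{V\in\bX} f^t(V\mid \Pa^t(V)),
\end{equation}
where $\Pa^t(V)$ denotes the parents of $V$ in $\GG^t$. Mixing can destroy a CI relation that holds at every time point. A \textit{global Markov property} gives a graphical condition under which the relation survives.

\citet{Spirtes94} obtained such a property for the union of the DAGs, and \citet{Strobl19a} introduced the mother graph in order to detect more relations. \citet[Theorem 1]{Strobl19b} then stated the property in terms of m-d-separation in the mother graph. His argument moralizes an ancestral set, partitions its variables, and sorts the cliques in eight cases according to the positions of $T$, its children and its spouses. It also imports the moralization criterion and a lemma on joining d-connecting paths.

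The closest work to ours is that of \citet[Theorem 3.2]{Saeed20}, who glue finitely many DAGs together at $T$ and use ordinary d-separation. They observe that one of the two separated sets must also be separated from $T$. This reduces their theorem to their Lemma 3.3, which carries the main difficulty: a conditional density must be shown to agree across different DAGs. They also report a counter-example for the mother graph, which we discuss in Section \ref{sec_ex}. \citet{Strobl23} later extended the glued graph to multivariate and partially observed $T$, a setting that we do not treat.

In this report, we prove the theorem of \citet{Strobl19b} with one elementary lemma and no imported results on graphical models. We keep the opening observation of \citet{Saeed20} and then introduce round trips. The comparison across DAGs becomes immediate, because a round trip that cannot reach $T$ uses only edges shared by all of the DAGs. The same proof yields Theorem 3.2 and Lemma 3.3 of \citet{Saeed20}.

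\section{Preliminaries}

Throughout, $\bA$, $\bB$ and $\bC$ are fixed disjoint subsets of the finite set $\bX$.

\subsection{Graphical Terminology}

A \textit{walk} is a sequence of vertices $V_0,\dots,V_n$ with $n\geq 0$, together with an edge $V_{k-1}\rightarrow V_k$ or $V_{k-1}\leftarrow V_k$ for each $1\le k\le n$. Vertices and edges may repeat, so we call each position a \textit{visit}. A visit is a \textit{collider} if it has the form $V_{k-1}\rightarrow V_k\leftarrow V_{k+1}$. All other visits, including the endpoints, are \textit{non-colliders}. A walk is \textit{open} if its colliders lie in $\bC$ and its non-colliders lie outside $\bC$. An open walk stays open if we reverse it, or if we stop it at a vertex outside $\bC$.

We \textit{retrace} a walk by following it to its end and returning the same way. The turning point becomes a collider exactly when the last edge points into it, and all other visits keep their status. Finally, $\Anc(\bm{D})$ consists of $\bm{D}$ and the vertices $V$ with a directed path $V\rightarrow\cdots\rightarrow W$ to some $W\in\bm{D}$.

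\subsection{Further Details on the Mixture}

We use the model of \citet[Section 2.2]{Strobl19b}. Each $\GG^t$ is a DAG over $\bX\cup\{T\}$ in which $T$ has no parents. Each variable $V\in\bX$ is of one of two types:
\begin{enumerate}
\item $V$ is \textit{stationary}: its parent set excludes $T$, and neither this set nor the factor $f^t(V\mid\Pa^t(V))$ depends on $t$. We then write the factor as $f(V\mid \Pa(V))$.
\item $V$ is a child of $T$ in every $\GG^t$. Its other parents and its factor may vary with $t$.
\end{enumerate}
An edge out of $T$, or into a stationary variable, thus belongs to every $\GG^t$ once it belongs to one. Densities are taken with respect to products of $\sigma$-finite measures, and the graphs and factors depend measurably on $t$. In particular, $T$ may be discrete or continuous, and no density needs to be positive.

We use two elementary facts about densities. First, fix $t$ and suppose that $\bN=\Anc(\bN)$ in $\GG^t$. Integrating out the variables outside $\bN$, children before parents, removes their factors one at a time and leaves:
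\begin{equation}\label{eq_anc}
f(\bN\cap\bX\mid t)=\prod_{V\in\bN\cap\bX}f^t(V\mid\Pa^t(V)).
\end{equation}
Second, if $f(\bA,\bB,\bC)=g(\bA,\bC)h(\bB,\bC)$ for non-negative $g$ and $h$, then the CI relation $\bA\ci\bB\mid\bC$ holds. Indeed, Tonelli's theorem, with $0\cdot\infty=0$, gives $f(\bA,\bB,\bC)f(\bC)=f(\bA,\bC)f(\bB,\bC)$.

\subsection{Mother Graph}

The \textit{mother graph} $\mathcal{M}$ displays the finitely many distinct graphs $\GG^t$ side by side as its \textit{sub-DAGs}. We restate Definitions 1--3 of \citet{Strobl19b} in the above terminology.

\begin{definition}\label{def_md}
An \textnormal{m-path} is a walk over $\bX\cup\{T\}$ whose edges come from the sub-DAGs, such that every two consecutive edges either
\begin{enumerate}
\item belong to a common sub-DAG, or
\item form a collider $X_i\rightarrow X_j\leftarrow X_k$ at a child $X_j$ of $T$.
\end{enumerate}
Its colliders are called \textnormal{m-colliders}. The sets $\bA$ and $\bB$ are \textnormal{m-d-separated} given $\bC$, written $\bA\ci_{md}\bB\mid\bC$, if no open m-path joins them.
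\end{definition}

\noindent The original describes an m-path as a sequence of triples of variables. Our wording makes three conventions explicit: variables may repeat, colliders are read from the edges that the m-path uses, and successive triples may come from different sub-DAGs. Section \ref{sec_ex} shows that the theorem is false if any one of these is dropped. Proposition \ref{prop_path} covers the usual alternative to the first convention, which forbids repetitions but admits colliders that are ancestors of $\bC$.

\section{New Definitions}

We need only one new notion, and it concerns a single DAG.

\begin{definition}
A \textnormal{round trip} is an open walk with both endpoints in $\bA$. We write $\bR$ for the set of vertices that lie on a round trip.
\end{definition}

\noindent The two endpoints may differ. Walks without edges count, so $\bA\subseteq\bR$. The next lemma says that, among the relevant ancestors, an edge can enter or leave $\bR$ only if its tail lies in $\bC$.

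\begin{lemma}\label{lem_edge}
Suppose that a DAG has no open walk from $\bA$ to $\bB$. Let $U\rightarrow V$ be an edge with $U\notin\bC$ and $V\in\Anc(\bR\cup\bB\cup\bC)$. Then $U\in\bR$ if and only if $V\in\bR$.
\end{lemma}

\begin{proof}
Let $V\in\bR$. Follow a round trip up to a visit to $V$, and then take the step $V\leftarrow U$. If $V\in\bC$, then the visit was a collider and remains one. If $V\notin\bC$, then the visit was an endpoint or had an edge pointing out of $V$. By reversing the round trip beforehand if necessary, we start at this visit or arrive along this edge, so the visit remains a non-collider. In both cases, retracing the walk gives a round trip through $U$.

Conversely, let $U\in\bR$. Follow a round trip up to $U$, and continue along a directed path $U\rightarrow V\rightarrow\cdots\rightarrow W$, where $W$ is the first vertex after $U$ in $\bR\cup\bB\cup\bC$ (possibly $W=V$). The vertices of this path before $W$ are non-colliders outside $\bC$, so $W\notin\bB$ by hypothesis. If $W\in\bC$, then retracing gives a round trip through $V$. If $W\in\bR$, then the first paragraph, applied backwards along the path, gives $V\in\bR$.
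\end{proof}

\section{Main Result}

\begin{theorem}[Global Markov Property]\label{thm_GMP}
If $\bA\ci_{md}\bB\mid\bC$ in $\mathcal{M}$, then $\bA\ci\bB\mid\bC$.
\end{theorem}

\begin{proof}
A walk in a sub-DAG is an m-path, so no sub-DAG has an open walk from $\bA$ to $\bB$. Nor can both $\bA$ and $\bB$ have open walks to $T$, even in different sub-DAGs. Two such walks would join into an open m-path, since their junction $U\leftarrow T\rightarrow V$ lies in every sub-DAG and $T\notin\bC$. After exchanging $\bA$ and $\bB$ if necessary, we therefore have:
\begin{equation}\label{eq_star}
\text{no sub-DAG has an open walk from $\bA$ to $\bB\cup\{T\}$.}
\end{equation}

By \eqref{eq_star}, the round trips of any sub-DAG avoid $\bB\cup\{T\}$. By Lemma \ref{lem_edge} with $U=T$, they also avoid the children of $T$. Every vertex of a round trip is thus stationary, so every edge of a round trip lies in all of the sub-DAGs. Hence all sub-DAGs have the same round trips and the same set $\bR$.

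Now fix $t$, and let $\bS^t=\Anc(\bR\cup\bB\cup\bC)\setminus(\bR\cup\{T\})$, with ancestors taken in $\GG^t$. Equation \eqref{eq_anc} gives:
\begin{equation*}
f(\bR,\bS^t\mid t)=\prod_{V\in\bR}f(V\mid\Pa(V))\ \prod_{V\in\bS^t}f^t(V\mid\Pa^t(V)).
\end{equation*}
By Lemma \ref{lem_edge}, the first product involves only $\bR\cup\bC$, and the second only $\bS^t\cup\bC$ and $t$. We also have $\bA\subseteq\bR$ and $\bB\subseteq\bS^t$. Integrating the first product over $\bR\setminus(\bA\cup\bC)$ and the second over $\bS^t\setminus(\bB\cup\bC)$ therefore yields:
\begin{equation}\label{eq_split}
f(\bA,\bB,\bC\mid t)=g(\bA,\bC)\,h^t(\bB,\bC),
\end{equation}
where $g$ does not depend on $t$. Thus $f(\bA,\bB,\bC)=g(\bA,\bC)\int h^t(\bB,\bC)f(t)\,dt$, and $\bA\ci\bB\mid\bC$.
\end{proof}

Notice that the last two paragraphs use only \eqref{eq_star}. Multiplying Equation \eqref{eq_split} by $f(t)$ shows that \eqref{eq_star} implies the stronger relation $\bA\ci\bB\cup\{T\}\mid\bC$, which gives Lemma 3.3 of \citet{Saeed20}. The first paragraph applies equally to open walks in the graph obtained by gluing the sub-DAGs at $T$, so we recover their Theorem 3.2 as well. When every variable is stationary, we recover the global Markov property of a single DAG.

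The proof of Theorem \ref{thm_GMP} is complete. For readers who define separation through paths without repetitions, we add a translation between the two conventions. Its first step is the standard fact that an open walk in a DAG yields a d-connecting path.

\begin{proposition}\label{prop_path}
Suppose that $\bA$ and $\bB$ are not joined by any m-path without repeated variables whose non-colliders lie outside $\bC$ and whose colliders each lie in $\Anc(\bC)$ in some sub-DAG. Then \eqref{eq_star} holds after possibly exchanging $\bA$ and $\bB$, and so $\bA\ci\bB\mid\bC$.
\end{proposition}

\begin{proof}
Call a walk in a sub-DAG \textit{active} if its colliders lie in $\Anc(\bC)$ and its non-colliders lie outside $\bC$. Open walks are active. If an active walk takes a step $\rightarrow V$ and later takes a backward step $\leftarrow$, then $V\in\Anc(\bC)$, as we see by following the arrows to the first collider.

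A shortest active walk between two given sets repeats no vertex. Otherwise, delete the part between two visits to $V$. If the merged visit is a collider, then $V\in\Anc(\bC)$ by the above remark. If it is not, then one of the two visits was a non-collider, so $V\notin\bC$. The shorter walk is thus active. It follows that no sub-DAG has an open walk from $\bA$ to $\bB$.

Suppose next that one sub-DAG has an open walk from $\bA$ to $T$, and one has an open walk from $\bB$ to $T$. In these sub-DAGs, choose shortest active walks $\Pi$ from $\bA$ to $T$ and $\Sigma$ from $\bB$ to $T$. Every backward step $U\leftarrow W$ of either walk lies in all sub-DAGs. If not, then $W\neq T$ and $U$ is a child of $T$, so the step $U\leftarrow T$ would finish the walk sooner.

Follow $\Pi$ to its first vertex $V$ on $\Sigma$, and then follow $\Sigma$ back to $\bB$. No variable repeats, and we need only check the junction when $V$ is not an endpoint. If one of its two edges points out of $V$, then $V\notin\bC$. That edge is a backward step of $\Pi$ or $\Sigma$, so the two edges share a sub-DAG. If both edges point into $V$, then $V\in\Anc(\bC)$ because $\Pi$ ends with a backward step. Moreover, either $V$ is a child of $T$, or $V$ is stationary and the two edges share a sub-DAG. In each case we obtain an m-path excluded by the hypothesis.
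\end{proof}

\section{Examples}\label{sec_ex}

We let $T$ be uniform on $\{1,2\}$ in this section. Consider first Figure \ref{fig_ex} with $\bA=\{X_1\}$, $\bB=\{X_5\}$ and $\bC=\{X_2,X_3\}$. A round trip can only repeat the excursion $X_1\rightarrow X_2\leftarrow X_1$, so $\bR=\{X_1,X_2\}$ in both sub-DAGs. The remaining ancestors do vary, with $\bS^1=\{X_3,X_5\}$ and $\bS^2=\{X_3,X_4,X_5\}$. The proof produces:
\begin{align*}
g&=f(X_1)f(X_2\mid X_1,X_3),\\
h^1&=f^1(X_3)f^1(X_5),\qquad
h^2=f^2(X_3)\int f^2(X_4)f^2(X_5\mid X_4)\,dX_4.
\end{align*}
Hence $X_1\ci X_5\mid\{X_2,X_3\}$, although the union of the sub-DAGs contains $X_1\rightarrow X_4\rightarrow X_5$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[semithick,>=latex,every node/.style={inner sep=2pt}]
\node (a1) at (0,0) {$X_1$};
\node (a2) at (0,1.5) {$X_2$};
\node (a3) at (1.6,1.5) {$X_3$};
\node (a4) at (1.6,0) {$X_4$};
\node (a5) at (3.2,0) {$X_5$};
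\node (aT) at (3.2,1.5) {$T$};
\draw[->] (a1)--(a2); \draw[->] (a3)--(a2); \draw[->] (a1)--(a4);
\draw[->] (aT)--(a3); \draw[->] (aT)--(a4); \draw[->] (aT)--(a5);
\draw[dotted] (4.3,-0.4)--(4.3,1.9);
\node (b1) at (5.4,0) {$X_1$};
\node (b2) at (5.4,1.5) {$X_2$};
\node (b3) at (7,1.5) {$X_3$};
\node (b4) at (7,0) {$X_4$};
\node (b5) at (8.6,0) {$X_5$};
\node (bT) at (8.6,1.5) {$T$};
\draw[->] (b1)--(b2); \draw[->] (b3)--(b2); \draw[->] (b4)--(b5);
\draw[->] (bT)--(b3); \draw[->] (bT)--(b4); \draw[->] (bT)--(b5);
\end{tikzpicture}
\caption{The sub-DAGs $\GG^1$ (left) and $\GG^2$ (right) have different ancestral sets but the same round trips from $X_1$ given $\{X_2,X_3\}$.}\label{fig_ex}
\end{figure}

We next show why the three conventions in Definition \ref{def_md} are needed. Below, $\oplus$ denotes addition modulo two, and every variable without a stated equation is an independent fair bit.
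\begin{enumerate}
\item \textit{Variables may repeat.} Take the single DAG with $X_1\rightarrow X_3\leftarrow X_2$ and $X_3\rightarrow X_4$, and let $X_4=X_3=X_1\oplus X_2$. Then $X_1$ and $X_2$ are dependent given $X_4$. Every open walk between them visits $X_3$ more than once.

\item \textit{Colliders are read from the edges used.} Let $X_2$ and $X_3$ be the children of $T$. At time 1, take $X_1\rightarrow X_2\rightarrow X_3$ with $X_3=X_2=X_1$. At time 2, take $X_1\rightarrow X_2\leftarrow X_3$ with $X_2=X_1\oplus X_3$. The fair bits $X_1$ and $X_3$ agree with probability $3/4$, so they are dependent. Yet every triple that begins with $X_1,X_2$ is a collider in $\GG^2$. This must not block the chain in $\GG^1$.

\item \textit{Successive triples may come from different sub-DAGs.} Again let $X_2$ and $X_3$ be the children of $T$. At time 1, the only other edge is $X_1\rightarrow X_2$, with $X_2=X_1$. At time 2, it is $X_4\rightarrow X_3$, with $X_3=X_4$. Given $X_2=X_3=0$, each of $X_1$ and $X_4$ can equal one, but not both. Neither sub-DAG connects these dependent variables. The open m-path $X_1\rightarrow X_2\leftarrow T\rightarrow X_3\leftarrow X_4$ does connect them.
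\end{enumerate}

\citet[Appendix B]{Saeed20} report that the Markov property fails for the mother graph. The graph in the third example is theirs as we recall it, although we have not rechecked that appendix. It refutes the reading in which an m-path cannot pass from one copy of $T$ to another. Under Definition \ref{def_md}, m-d-separation implies \eqref{eq_star} for one of the two sets, and this is the same condition from which they derive conditional independence.

\section{Conclusion}

We proved the global Markov property for a mixture of DAGs in three steps. One of the two separated sets cannot reach $T$. Its round trips are therefore the same in every sub-DAG. The variables on these round trips then supply a factor that passes outside the integral over time. The only graphical operations required are stopping, extending, reversing and joining walks.

\section{Acknowledgements}

The model, m-d-separation and the statement of Theorem \ref{thm_GMP} come from \citet{Strobl19a,Strobl19b}. The reduction to \eqref{eq_star} is due to \citet{Saeed20}. Restricting a density to an ancestral set and splitting it into two factors goes back to \citet{Lauritzen90}. Separation by walks with colliders in the conditioning set appears in \citet{Shachter98} and \citet{Koster02}. In a single DAG without deterministic nodes, $\bR$ is the set of requisite probability nodes found by the Bayes-ball algorithm of \citet{Shachter98}; see also \citet{Geiger90}. Our contribution is to describe this set by round trips and to obtain both the factorization and its invariance across sub-DAGs from that description.

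\end{document}
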